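# Sharp overfitting bounds for generalised crossvalidation in the smoothly clipped absolute deviation method

Claude

*Autonomous unpublished manuscript*

## Summary

Generalised crossvalidation is known to overfit with positive probability when it tunes the smoothly clipped absolute deviation method. However, the available lower bound on that probability tends to zero as the number $q$ of irrelevant covariates grows. We find the best possible bound in the normal linear model with fixed nonzero coefficients, using the usual trace formula for the degrees of freedom. The answer depends on how the nonconvex problem is solved. For the global minimiser, the infimum over designs of the limiting overfitting probability equals that of AIC with $q$ nested alternatives, which increases from 0.157 to 0.288. For the local quadratic approximation algorithm started at least squares, the infimum is $\mathrm{pr}(\chi^2_q>2q)$. In the second case the overfitting can be removed. To any nondegenerate design of fixed dimension one can append a slowly growing number of artificial covariates so that generalised crossvalidation selects the true model consistently. On the same data, the global minimiser still overfits with limiting probability at least 0.288.

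*Some key words:* AIC; Collinearity; Generalised crossvalidation; Local quadratic approximation; Random walk; Smoothly clipped absolute deviation

## 1. Introduction

The model produced by a penalised regression depends on its tuning parameter, and on the algorithm too when the penalty is not convex. For the smoothly clipped absolute deviation, or SCAD, penalty, Fan & Li (2001) chose the tuning parameter by generalised crossvalidation, or GCV (Craven & Wahba, 1979), and computed the estimator by local quadratic approximation.

Wang, Li & Tsai (2007) proved that GCV retains irrelevant covariates with a probability that does not vanish in large samples. With $d$ covariates, $q$ of them irrelevant, their lower bound is $\mathrm{pr}(\chi^2_q>2d)$. This is 0.007 in their simulation design, and it decreases exponentially in $q$. Zhang, Li & Tsai (2010) extended the conclusion to AIC-type selectors in generalised linear models. Other work has treated consistent selectors in diverging dimension (Wang, Li & Leng, 2009; Kim et al., 2012; Fan & Tang, 2013) and predictive efficiency (Flynn et al., 2013). To our knowledge, it has not been determined whether the overfitting probability of GCV is bounded away from zero uniformly over designs and dimensions.

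We determine the best lower bound for every $q$. For the global minimiser it is the random walk probability that Shibata (1976) and Woodroofe (1982) obtained for AIC on nested models, although SCAD models need not be nested and their coefficients may be shrunk. For the estimator computed from least squares, the best bound tends to zero as $q$ grows, and artificial covariates can make GCV consistent. The two versions of SCAD are known to agree, under suitable conditions, at tuning parameters that give the oracle property (Zhang & Zhang, 2012; Fan et al., 2014). Our results show that they can have different selection properties once the tuning parameter is chosen from the data.

## 2. The Smoothly Clipped Absolute Deviation Method and Its Paths

Let $Y=X\beta^0+\epsilon$, where $X$ is an $n\times d$ matrix with columns $X_j$, and put $\mathrm{SSE}(\beta)=\|Y-X\beta\|^2$. The SCAD objective is
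$$Q_\lambda(\beta)=\frac{1}{2n}\mathrm{SSE}(\beta)+\sum_{j=1}^d p_\lambda(|\beta_j|),$$
where, for a fixed $a>2$,
$$p_\lambda(t)=\lambda t\quad(0\le t\le\lambda),\qquad p_\lambda(t)=\frac{(a+1)\lambda^2}{2}-\frac{(a\lambda-t)_+^2}{2(a-1)}\quad(t>\lambda).\tag{2.1}$$

A *path* is a family of estimators $\hat\beta_\lambda$ indexed by $\lambda\in\Omega=[0,\lambda_{\max}]$. Let $\mathcal S_\lambda$ be the support of $\hat\beta_\lambda$, let $\mathrm{SSE}_\lambda=\mathrm{SSE}(\hat\beta_\lambda)$, and let $D$ be diagonal with entries $D_j=p'_\lambda(|\hat\beta_{\lambda j}|)/|\hat\beta_{\lambda j}|$ for $j\in\mathcal S_\lambda$. The criterion of Fan & Li (2001) is
$$\mathrm{GCV}_\lambda=\frac{\mathrm{SSE}_\lambda}{n(1-\mathrm{DF}_\lambda/n)^2},\qquad \mathrm{DF}_\lambda=\mathrm{tr}\{X_{\mathcal S_\lambda}(X_{\mathcal S_\lambda}'X_{\mathcal S_\lambda}+nD)^{-1}X_{\mathcal S_\lambda}'\}.\tag{2.2}$$
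Let $\hat\lambda$ minimise $\mathrm{GCV}_\lambda$ over the whole of $\Omega$, and write $\hat{\mathcal S}=\mathcal S_{\hat\lambda}$. If the infimum is not attained, our lower bounds apply to every $\lambda$ whose criterion value is close enough to it.

A path is *exact* if each $\hat\beta_\lambda$ is a global minimiser of $Q_\lambda$, with ties broken in any way. Let $\hat\beta_F$ be the least squares estimator in the full model. A path is a *descent path* if, for every $\lambda$,

(D1) $n^{-1}X_j'(Y-X\hat\beta_\lambda)=p'_\lambda(|\hat\beta_{\lambda j}|)\,\mathrm{sign}(\hat\beta_{\lambda j})$ for all $j\in\mathcal S_\lambda$;

(D2) $Q_\lambda(\hat\beta_\lambda)\le Q_\lambda(\hat\beta_F)$;

(D3) $\hat\beta_\lambda=\hat\beta_F$ whenever $\min_j|\hat\beta_{Fj}|\ge a\lambda$.

Property (D3) says that the algorithm does not move if the penalty is flat at its starting point. An exact path satisfies (D1) and (D2), but need not satisfy (D3).

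## 3. Theoretical Results

### 3.1. Notation and conditions

Let $\mathcal S_T$ be the support of $\beta^0$, of size $d_0$, and suppose that $q=d-d_0\ge1$. A model is overfitted if it strictly contains $\mathcal S_T$. The oracle estimator $\hat\beta_T$ is the least squares fit on $\mathcal S_T$, padded with zeros. We write $\mathrm{SSE}_T$ and $\mathrm{GCV}_T$ for its residual sum of squares and criterion value, with $d_0$ degrees of freedom, and define $\mathrm{SSE}_F$ and $\mathrm{GCV}_F$ likewise for $\hat\beta_F$.

Let $X_N$ contain the irrelevant columns, and let $P_T$ project onto the span of the relevant ones. Define
$$G=n^{-1}X_N'(I-P_T)X_N,\qquad s=\max_jG_{jj},\qquad \tilde\sigma^2=\frac{\mathrm{SSE}_T}{n-d_0},\qquad v=\max_{j\in\mathcal S_T}\{(X'X)^{-1}\}_{jj},$$
with $v=0$ if $d_0=0$. A vector $\beta$ is *saturated* if $|\beta_j|>a\lambda_{\max}$ for all $j\in\mathcal S_T$.

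*Condition 1.* The error $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $X$ has rank $d<n$ with probability tending to one. The set $\mathcal S_T$, its coefficients and $\sigma^2>0$ do not depend on $n$.

*Condition 2.* We have $\lambda_{\max}\to0$, and $n\lambda_{\max}^2/(1+s)\to\infty$ in probability.

*Condition 3.* We have $(q+s)v\to0$ in probability.

*Condition 4.* The dimension $d$ is fixed, and $X'X/n$ converges in probability to a positive definite matrix $\Sigma$.

Conditions 1–3 allow $q$ to diverge, and allow the irrelevant covariates to be arbitrarily close to collinear among themselves. Condition 4 implies Condition 3, and reduces Condition 2 to the usual requirements $\lambda_{\max}\to0$ and $\sqrt n\lambda_{\max}\to\infty$.

For independent standard normal $Z_1,Z_2,\ldots$, put
$$\alpha_q=\mathrm{pr}\Big\{\max_{1\le k\le q}\sum_{i=1}^k(Z_i^2-2)>0\Big\},\qquad \gamma_q=\mathrm{pr}(\chi_q^2>2q).$$
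Thus $\alpha_q$ is the limiting probability that AIC prefers one of $q$ nested extensions to the true model. It increases from $\alpha_1\approx0.157$ to $\alpha_\infty\approx0.288$, whereas $\gamma_q\to0$.

### 3.2. The overfitting effect on exact paths

The first two lemmas reduce overfitting to a comparison between the gain in fit and the additional degrees of freedom. Proofs are deferred to the Appendix.

**Lemma 1.** *Assume Conditions 1–3, and let $K_n=O_p(q+s)$. With probability tending to one,*

(i) *every $\beta$ with $\mathrm{SSE}(\beta)\le\mathrm{SSE}_T+K_n$ is saturated;*

(ii) *on any path, $\mathrm{GCV}_\lambda<\mathrm{GCV}_T$ implies that $\mathcal S_\lambda$ is overfitted.*

**Lemma 2.** *Let $\hat\beta_\lambda$ be saturated, with irrelevant coefficients $b_j$, and put $\delta=\mathrm{DF}_\lambda-d_0$. Then*
$$\delta\le\sum_{j:\,b_j\ne0}\frac{s|b_j|}{s|b_j|+p'_\lambda(|b_j|)}.\tag{3.1}$$
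*Moreover, $\mathrm{SSE}_T-\mathrm{SSE}_\lambda>2\tilde\sigma^2\delta$ implies $\mathrm{GCV}_\lambda<\mathrm{GCV}_T$.*

The penalty paid for a coefficient controls its contribution to (3.1).

**Lemma 3.** *For all positive $s$, $t$ and $\lambda$,*
$$2p_\lambda(t)\ge\lambda^2\min(2/s,\,a+1)\,\frac{st}{st+p'_\lambda(t)}.$$

This leads to the reference tuning parameter
$$\lambda_c=\left\{\frac{2\tilde\sigma^2}{n\min(2/s,\,a+1)}\right\}^{1/2}.$$
At $\lambda_c$, the SCAD objective charges at least as much for the irrelevant coefficients as GCV does.

**Lemma 4.** *Assume Conditions 1–3, and let the path be exact. With probability tending to one, either $\hat\beta_T$ minimises $Q_{\lambda_c}$ or $\mathrm{GCV}_{\lambda_c}<\mathrm{GCV}_T$.*

It therefore suffices to exhibit one vector that beats the oracle estimator at $\lambda_c$. If $s\ge2/(a+1)$, a small move in a single coordinate does so with limiting probability $\mathrm{pr}(\chi^2_1>1)\approx0.317$. If $s<2/(a+1)$, one of $q$ nested least squares fits does so with limiting probability at least $\alpha_q$. Since $\alpha_\infty<0.317$, the second bound covers both cases.

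**Theorem 1.** *Under Conditions 1–3, every exact path satisfies*
$$\liminf_{n\to\infty}\{\mathrm{pr}(\hat{\mathcal S}\text{ is overfitted})-\alpha_q\}\ge0.$$

The constant cannot be increased for any $q$.

**Theorem 2.** *Fix $d_0\ge0$, $q\ge1$ and $\eta>0$. There is a positive definite $\Sigma$, which is a correlation matrix if $d_0\ge1$, such that under Conditions 1, 2 and 4 every exact path satisfies*
$$\limsup_{n\to\infty}\mathrm{pr}(\hat{\mathcal S}\ne\mathcal S_T)\le\alpha_q+\eta.$$

In this design, all sets of $k$ irrelevant covariates add almost the same space to the true model. The $2^q-1$ overfitted models then behave like $q$ nested ones. However large $q$ is, GCV can thus find the true model with limiting probability above 0.71.

### 3.3. The overfitting effect on descent paths

We next consider the standard algorithms, iterated indefinitely with no threshold for deleting small coefficients.

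**Lemma 5.** *Let $X$ have full column rank. For each $\lambda$, let $\hat\beta_\lambda$ be any limit point of the local quadratic approximation iteration of Fan & Li (2001), started at $\hat\beta_F$. Such limit points exist and form a descent path. The same holds for the local linear approximation iteration of Zou & Li (2008).*

**Theorem 3.** *Assume Conditions 1, 2 and 4.*

(i) *For every $\Sigma$ and every descent path, $\liminf_n\mathrm{pr}(\hat{\mathcal S}\text{ is overfitted})\ge\gamma_q$.*

(ii) *For every $\eta>0$ there is a positive definite $\Sigma$, which is a correlation matrix if $d_0\ge1$, such that every descent path satisfies $\limsup_n\mathrm{pr}(\hat{\mathcal S}\ne\mathcal S_T)\le\gamma_q+\eta$.*

Part (i) is the comparison with the full model used by Wang, Li & Tsai (2007), with the $d_0$ degrees of freedom of the true model retained. Part (ii) shows that this comparison is optimal for descent paths.

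For $d_0\ge1$, the design in (ii) has independent irrelevant covariates and one relevant covariate that is close to their normalised sum. The least squares coefficients of the irrelevant covariates are then inflated and almost equal. As $\lambda$ increases they all vanish at once, so that with high probability the path contains only the full model and the true model.

### 3.4. Consistency of generalised crossvalidation

The same mechanism can be imposed on a given design without knowledge of $\mathcal S_T$. Generate independent $N(0,I_n)$ vectors $W_1,\ldots,W_m$, independently of the data, and form the augmented design
$$X^*=\Big(X,\ W_1,\ldots,W_{m-1},\ \ m^{-2}W_m-\sum_{j=1}^dX_j-\sum_{l=1}^{m-1}W_l\Big).\tag{3.2}$$
The response, the true model and the oracle fit are unchanged.

**Theorem 4.** *Let the original data satisfy Conditions 1 and 4. Suppose that $\lambda_{\max}\to0$, $m\to\infty$ and $m^5=o\{\min(\sqrt n,\,n\lambda_{\max}^2)\}$. Apply SCAD with the selector (2.2) to $(X^*,Y)$.*

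(i) *For every descent path, $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_T,\ \hat\beta_{\hat\lambda}=\hat\beta_T)\to1$.*

(ii) *For every exact path, $\liminf_n\mathrm{pr}(\hat{\mathcal S}\text{ is overfitted})\ge\alpha_\infty$.*

For example, one may take $m=\lceil\log n\rceil$ and $\lambda_{\max}=n^{-1/4}$. The criterion, penalty and algorithm of Fan & Li (2001) then give the oracle property, and replacing the algorithm by exact minimisation destroys it. Since $m$ diverges, part (i) does not conflict with the fixed-dimensional theorem of Wang, Li & Tsai (2007).

Artificial covariates have been used before to estimate or control false selections (Wu et al., 2007; Barber & Candès, 2015). In (3.2) they only change the shape of the path, and the selector is not told which covariates are artificial.

### 3.5. The roles of collinearity and of the penalty

All the designs constructed above are nearly singular. For paths of stationary points, some ill-conditioning is necessary if the overfitting probability is to stay away from one as $q$ grows.

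**Proposition 1.** *Assume Conditions 1, 2 and 4, where $\Sigma$ is a correlation matrix with smallest eigenvalue $\ell$. Let the path satisfy (D1), (D2) and $|X_j'(Y-X\hat\beta_\lambda)|\le n\lambda$ for $j\notin\mathcal S_\lambda$, as every exact path does. Then*
$$\liminf_n\mathrm{pr}(\hat{\mathcal S}\text{ is overfitted})\ge1-\{\mathrm{pr}(\chi_1^2\le2/\ell^2)\}^q.$$

A uniform bound for exact paths also holds over a wide class of penalties, including the minimax concave penalty of Zhang (2010).

**Proposition 2.** *Replace (2.1) by $p_\lambda(t)=\lambda^2p(t/\lambda)$, with $p_0=0$. Suppose that $p$ is continuous, concave and nondecreasing, is continuously differentiable on $(0,\infty)$, vanishes at zero, and equals a positive constant on $[a,\infty)$. Under Conditions 1, 2 and 4, every exact path satisfies $\liminf_n\mathrm{pr}(\hat{\mathcal S}\text{ is overfitted})\ge\alpha_1$.*

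## 4. Partially Linear Model

For the model $y_i=\mu(u_i)+x_i'\beta^0+\epsilon_i$, Wang, Li & Tsai (2007) apply SCAD and GCV to $(I-S_h)X$ and $(I-S_h)Y$, where $S_h$ is a local linear smoothing matrix. Denote these profiled data by $X$ and $Y$ again. Suppose that $d$ and $\beta^0$ are fixed and that
$$X'X/n\to_p\Sigma,\qquad \mathrm{SSE}_F/n\to_p\sigma^2>0,\qquad \sqrt n(\hat\beta_F-\beta^0)\to_dN(0,\sigma^2\Sigma^{-1}),\tag{4.1}$$
with $\Sigma$ positive definite. These are the standard limits for profile least squares, with $\Sigma=E\{\mathrm{cov}(x_i\mid u_i)\}$; see Fan & Huang (2005) for sufficient conditions. They also hold in the linear model with independent and identically distributed covariates of finite variance, and independent and identically distributed errors of mean zero and finite variance that are independent of the covariates.

**Corollary 1.** *In fixed dimension, Theorems 1–3 remain true when Conditions 1, 3 and 4 are replaced by (4.1).*

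The extremal matrices $\Sigma$ arise in the partially linear model when $x_i$ has covariance $\Sigma$ and is independent of $u_i$. Hence the two sharp constants are the same as in the linear model.

## 5. Numerical Values

The identity of Spitzer (1956), applied to the random walk with steps $Z_i^2-2$, states that
$$1+\sum_{q\ge1}(1-\alpha_q)t^q=\exp\Big\{\sum_{k\ge1}(1-\gamma_k)t^k/k\Big\}\qquad(0\le t<1).$$
With $\alpha_0=0$, it follows that
$$1-\alpha_q=\frac1q\sum_{k=1}^q(1-\gamma_k)(1-\alpha_{q-k}),\qquad 1-\alpha_\infty=\exp\Big(-\sum_{k\ge1}\frac{\gamma_k}{k}\Big).\tag{5.1}$$
Table 1 compares the three bounds. Its column $q=5$ corresponds to the dimensions used in the simulations of Wang, Li & Tsai (2007).

Table 1: *Lower bounds on the limiting overfitting probability of GCV*

| $q$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Earlier bound $\mathrm{pr}(\chi_q^2>2d)$, $d_0=3$ | 0.005 | 0.007 | 0.007 | 0.007 | 0.004 | 0 |
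| Sharp bound $\gamma_q$, descent paths | 0.157 | 0.135 | 0.112 | 0.075 | 0.029 | 0 |
| Sharp bound $\alpha_q$, exact paths | 0.157 | 0.213 | 0.240 | 0.265 | 0.283 | 0.288 |

## 6. Discussion

A statement about the overfitting of GCV that is uniform over designs must specify which SCAD solution is used. Theorem 4 demonstrates this, and is not offered as a practical alternative to BIC. Its oracle property is pointwise in $\beta^0$ and is subject to the objections of Leeb & Pötscher (2008).

Theorems 2, 3 and 4(i) hold, with the same proofs, if $\mathrm{DF}_\lambda$ is replaced by the number of nonzero coefficients. Theorem 1 uses the trace formula, and we have not determined the sharp constant for exact paths under the other definition. Paths computed by warm starts from large $\lambda$ need not satisfy (D3), so they are not covered by Theorems 3 and 4.

## Appendix

### Proofs

*Preliminaries.* Put $c=n^{-1}X_N'(I-P_T)Y$, let $b$ be the irrelevant part of $\beta$, and define
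$$f_\lambda(b)=b'Gb/2-c'b+\sum_jp_\lambda(|b_j|).$$
For fixed $b$, the minimum of $\mathrm{SSE}(\beta)$ over the relevant coefficients is $\mathrm{SSE}_T+n(b'Gb-2c'b)$. A saturated vector pays the largest possible penalty on $\mathcal S_T$. Hence, when $\hat\beta_T$ is saturated,
$$\min Q_\lambda\le Q_\lambda(\hat\beta_T)+f_\lambda(b)\ \text{ for every }b,\qquad Q_\lambda(\beta)\ge Q_\lambda(\hat\beta_T)+f_\lambda(b)\ \text{ for saturated }\beta.\tag{A1}$$

If $\hat\beta_\lambda$ is saturated and satisfies (D1), its relevant coefficients are the least squares values given $b$. In particular, $b=0$ implies $\hat\beta_\lambda=\hat\beta_T$. Also
$$(c-Gb)_j=p'_\lambda(|b_j|)\,\mathrm{sign}(b_j)\quad(b_j\ne0),\qquad \frac{\mathrm{SSE}_T-\mathrm{SSE}_\lambda}{n}=b'Gb+2\sum_{j:\,b_j\neq0}|b_j|p'_\lambda(|b_j|).\tag{A2}$$

Property (D2) gives
$$\|X(\hat\beta_\lambda-\hat\beta_F)\|^2=\mathrm{SSE}_\lambda-\mathrm{SSE}_F\le nd(a+1)\lambda^2.\tag{A3}$$
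Under Conditions 1, 2 and 4, every point of a path satisfying (D2) is therefore saturated, with probability tending to one. Under the same conditions, $G$ converges in probability to the corresponding Schur complement $G_\infty$ of $\Sigma$, and $\sqrt nc/\sigma\to_dN(0,G_\infty)$.

Any positive definite $G_\infty$ with diagonal entries below one can occur. If $d_0=0$, take $\Sigma=G_\infty$. Otherwise, take independent standard normal relevant covariates and an independent vector $w\sim N(0,G_\infty)$. Let the $j$th irrelevant covariate be $w_j$ plus $(1-G_{\infty,jj})^{1/2}$ times the first relevant covariate. The resulting $\Sigma$ is a positive definite correlation matrix.

*Proof of Lemma 1.* We have $\mathrm{SSE}_T-\mathrm{SSE}_F\sim\sigma^2\chi^2_q$. For $j\in\mathcal S_T$, the Cauchy–Schwarz inequality gives
$$(\beta_j-\hat\beta_{Fj})^2\le v\{\mathrm{SSE}(\beta)-\mathrm{SSE}_F\}\le v\,O_p(q+s)=o_p(1),$$
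uniformly over the vectors in (i). Since $\hat\beta_{Fj}\to_p\beta^0_j\ne0$ and $\lambda_{\max}\to0$, this proves (i).

If $\mathrm{GCV}_\lambda<\mathrm{GCV}_T$, then $\mathrm{SSE}_\lambda\le n\,\mathrm{GCV}_T=\mathrm{SSE}_T+O_p(1)$. Thus $\hat\beta_\lambda$ is saturated and $\mathcal S_\lambda\supseteq\mathcal S_T$. Equality would give $\mathrm{DF}_\lambda=d_0$ and $\mathrm{SSE}_\lambda\ge\mathrm{SSE}_T$, a contradiction. □

*Proof of Lemma 2.* Put $M=X_{\mathcal S_\lambda}'X_{\mathcal S_\lambda}/n$ and $\mathcal A=\mathcal S_\lambda\setminus\mathcal S_T$. Then $\mathrm{DF}_\lambda=|\mathcal S_\lambda|-\mathrm{tr}\{D(M+D)^{-1}\}$. Since $D$ vanishes on $\mathcal S_T$, the $\mathcal A$-block of $(M+D)^{-1}$ is $(G_{\mathcal A}+D_{\mathcal A})^{-1}$. Its $j$th diagonal entry is at least $1/(G_{jj}+D_j)\ge1/(s+D_j)$. Thus $\delta\le\sum_{j\in\mathcal A}s/(s+D_j)$, which is (3.1).

The second assertion follows from
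$$\frac{\mathrm{SSE}_\lambda}{\mathrm{SSE}_T}<1-\frac{2\delta}{n-d_0}\le\Big(1-\frac{\delta}{n-d_0}\Big)^2=\Big(\frac{n-\mathrm{DF}_\lambda}{n-d_0}\Big)^2.\qquad\square$$

*Proof of Lemma 3.* By homogeneity take $\lambda=1$, and put $g=p_1'(t)$. The right-hand side equals $\min\{2,(a+1)s\}\,t/(st+g)$. It is nondecreasing in $s$ up to $s=2/(a+1)$ and decreasing afterwards. It therefore suffices to show that
$$2p_1(t)\ge\frac{(a+1)t}{t+(a+1)g/2}.\tag{A4}$$
For $t\le1$ we have $g=1$, and the right-hand side is at most $2t=2p_1(t)$. For $t\ge a$, both sides equal $a+1$.

For $1<t<a$ we have $0<g<1$, $t=a-(a-1)g$ and $2p_1(t)=a+1-(a-1)g^2$. Then (A4) is equivalent to
$$(a-1)\,g\{2a-(a-3)g\}\le(a+1)^2.$$
The left-hand side increases on $0\le g\le1$, and at $g=1$ it equals $(a+1)^2-4$. □

*Proof of Lemma 4.* Since $\tilde\sigma^2\to_p\sigma^2$, we have $n\lambda_c^2=O_p(1+s)$, so $\lambda_c\in\Omega$ with probability tending to one. Comparison of objectives with $\hat\beta_T$ gives $\mathrm{SSE}_{\lambda_c}\le\mathrm{SSE}_T+nd_0(a+1)\lambda_c^2$. By Lemma 1 we may assume that $\hat\beta_{\lambda_c}$ and $\hat\beta_T$ are both saturated.

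If $Q_{\lambda_c}(\hat\beta_{\lambda_c})<Q_{\lambda_c}(\hat\beta_T)$, then Lemma 3 and (3.1) yield
$$\mathrm{SSE}_T-\mathrm{SSE}_{\lambda_c}>2n\sum_jp_{\lambda_c}(|b_j|)\ge n\lambda_c^2\min(2/s,a+1)\,\delta=2\tilde\sigma^2\delta.$$
The conclusion follows from Lemma 2. □

*Proof of Theorem 1.* By (A1), Lemma 4 and Lemma 1(ii), it suffices to bound from below the probability that $f_{\lambda_c}$ takes a negative value. Which of the following cases holds depends only on $X$.

*Case 1: $s\ge2/(a+1)$.* Here $\lambda_c^2=s\tilde\sigma^2/n$. Choose $j$ with $G_{jj}=s$. Given $X$, the variable $Z=(n/s)^{1/2}c_j/\sigma$ is standard normal. If $Z^2>\tilde\sigma^2/\sigma^2$, then $|c_j|>\lambda_c$. A small $b_j$ with the sign of $c_j$, with the other coordinates zero, then makes $f_{\lambda_c}$ negative.

*Case 2: $s<2/(a+1)$.* Here $(a+1)\lambda_c^2/2=\tilde\sigma^2/n$. Add the irrelevant covariates to $\mathcal S_T$ in index order. The successive reductions in the residual sum of squares are $\sigma^2Z_1^2,\ldots,\sigma^2Z_q^2$, where the $Z_i$ are independent standard normal variables given $X$. At the least squares fit with the first $k$ of these covariates,
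$$2nf_{\lambda_c}(b)\le2k\tilde\sigma^2-\sigma^2\sum_{i=1}^kZ_i^2.$$

Since $\tilde\sigma^2\to_p\sigma^2$, the two cases show that, for each fixed $K$, the overfitting probability is at least
$$\min\{\mathrm{pr}(\chi^2_1>1),\ \alpha_{\min(q,K)}\}-o(1).$$
Also $\alpha_q-\alpha_{\min(q,K)}\le\alpha_\infty-\alpha_K$, which tends to zero as $K\to\infty$.

It remains to check that $\alpha_\infty<\mathrm{pr}(\chi_1^2>1)$. The logarithm of the $\chi^2_k$ density has slope at most $-1/4$ on $[2k,\infty)$, so $\gamma_k$ is at most four times the density at $2k$. Stirling's lower bound for $\Gamma(k/2)$ then gives $\gamma_k\le(2/e)^{k/2}(\pi k)^{-1/2}$, whence $\sum_{k\ge11}\gamma_k/k<0.021$. Direct evaluation gives $\sum_{k\le10}\gamma_k/k<0.331$. By (5.1), $\alpha_\infty<1-e^{-0.352}<0.30<\mathrm{pr}(\chi_1^2>1)$. □

*Proof of Theorem 2.* Let $\nu(t)=(1,t,\ldots,t^{q-1})'$, and let $V$ be the nonsingular matrix with columns $\nu(\tau),\nu(2\tau),\ldots,\nu(q\tau)$. Take $G_\infty=V'V/(2a+2)$, with $\tau>0$ so small that its diagonal entries are below $1/(a+1)$. With probability tending to one, $s<1/(a+1)$, and $\hat\beta_T$ and the whole path are saturated. By (A1), the irrelevant part $b$ of $\hat\beta_\lambda$ then minimises $f_\lambda$.

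We first show that no nonzero coefficient is shrunk. This is an instance of the known equivalence between sufficiently concave penalties and subset selection (Soubies et al., 2017). Suppose that $b_j\ne0$ and $g=p_\lambda'(|b_j|)>0$. By (A2), minimising the quadratic part of $f_\lambda$ over $b_j$ lowers that part by $g^2/(2G_{jj})>(a+1)g^2/2$. By (2.1), the penalty rises by at most
$$(a+1)\lambda^2/2-p_\lambda(|b_j|)\le(a+1)g^2/2.$$
This contradicts minimality. Every $\hat\beta_\lambda$ is therefore the least squares fit on some model $\mathcal S_T\cup\mathcal A$, and $\mathrm{DF}_\lambda=d_0+|\mathcal A|$.

At $\lambda=\lambda_{\max}$, a nonempty $\mathcal A$ would give $2f_\lambda(b)\ge(a+1)\lambda_{\max}^2-c'G^{-1}c$. This is positive with probability tending to one, whereas $f_\lambda(0)=0$. Hence $\hat\beta_T$ lies on the path, and an error requires $\mathrm{GCV}_{\mathcal S_T\cup\mathcal A}\le\mathrm{GCV}_T$ for some nonempty $\mathcal A$.

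Let $Z\sim N(0,I_q)$, and let $\Pi_{\mathcal A}$ project onto the span of the columns of $V$ indexed by $\mathcal A$. Adding $\mathcal A$ reduces the residual sum of squares by $nc_{\mathcal A}'G_{\mathcal A}^{-1}c_{\mathcal A}$, and $\sqrt nc/\sigma\to_d(2a+2)^{-1/2}V'Z$. Thus, jointly in $\mathcal A$,
$$n\log(\mathrm{GCV}_T/\mathrm{GCV}_{\mathcal S_T\cup\mathcal A})\to_d\|\Pi_{\mathcal A}Z\|^2-2|\mathcal A|,$$
and so
$$\limsup_n\mathrm{pr}(\hat{\mathcal S}\ne\mathcal S_T)\le\mathrm{pr}\Big\{\max_{\mathcal A\ne\emptyset}(\|\Pi_{\mathcal A}Z\|^2-2|\mathcal A|)\ge0\Big\}.\tag{A5}$$

If $|\mathcal A|=k$, the range of $\Pi_{\mathcal A}$ is spanned by divided differences of $\nu$ of orders $0,\ldots,k-1$. As $\tau\to0$, the difference of order $l$ tends to $\nu^{(l)}(0)/l!$, which is the $(l+1)$th coordinate vector. Hence $\|\Pi_{\mathcal A}Z\|^2\to Z_1^2+\cdots+Z_k^2$. The limiting maximum has no atom at zero, so the right-hand side of (A5) tends to $\alpha_q$. □

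*Proof of Lemma 5.* We use the majorisation argument of Hunter & Li (2005). The case $\lambda=0$ is immediate. For $\lambda>0$, the iterate $\beta^{k+1}$ equals $(X_{\mathcal S}'X_{\mathcal S}+nD)^{-1}X_{\mathcal S}'Y$ on the support $\mathcal S$ of $\beta^k$ and is zero elsewhere, with $D$ evaluated at $\beta^k$.

The function $u\mapsto p_\lambda(\sqrt u)$ is concave. Hence, among vectors supported in $\mathcal S$, $\beta^{k+1}$ minimises a quadratic that majorises $Q_\lambda$, agrees with it at $\beta^k$, and has Hessian at least $X_{\mathcal S}'X_{\mathcal S}/n$. It follows that
$$Q_\lambda(\beta^k)-Q_\lambda(\beta^{k+1})\ge\|X(\beta^{k+1}-\beta^k)\|^2/(2n).$$
The iterates are therefore bounded, their successive differences tend to zero, and every limit point satisfies (D2).

If a limit point has nonzero $j$th coordinate, passing to the limit in
$$n^{-1}X_j'(Y-X\beta^{k+1})=p'_\lambda(|\beta^k_j|)\beta_j^{k+1}/|\beta_j^k|$$
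gives (D1). Under the hypothesis of (D3), $D=0$ and the iteration does not move. For local linear approximation the same argument applies, with the tangent to $p_\lambda$ at $|\beta_j^k|$ as the majorant and $\mathrm{sign}(\beta_j^{k+1})$ in place of $\beta_j^{k+1}/|\beta_j^k|$. □

*Proof of Theorem 3.* We have $\hat\beta_0=\hat\beta_F$ and
$$n\log(\mathrm{GCV}_T/\mathrm{GCV}_F)\to_d\chi_q^2-2q.\tag{A6}$$
Part (i) follows from Lemma 1(ii).

For (ii), let $J$ be the $q\times q$ matrix with all entries $1/q$, and take $G_\infty=I-(1-\tau)J$ with $0<\tau<1$. Then $G_\infty^{-1}=I+(\tau^{-1}-1)J$. Let $e_j$ denote the coordinate vectors. For small fixed $\tau$, with probability tending to one, the path is saturated and, for all $j$ and $k$,
$$G_{jj}<1,\qquad (G^{-1})_{jk}>0,\qquad (G^{-1})_{jj}>a-1,\qquad (e_j-e_k)'G^{-1}(e_j-e_k)\le4.\tag{A7}$$

Let $b^F=G^{-1}c$ be the irrelevant part of $\hat\beta_F$, and put
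$$\Lambda=\min_j|b_j^F|/a,\qquad L^2=c'G^{-1}c=(\mathrm{SSE}_T-\mathrm{SSE}_F)/n.$$
Then $\sqrt n(b^F,L)/\sigma\to_d(Z+(\tau^{-1/2}-1)JZ,\ \|Z\|)$ with $Z\sim N(0,I_q)$. The entries of $JZ$ are equal and almost surely nonzero. We can therefore choose $\tau$ so that $\limsup_n\mathrm{pr}(\Lambda\le2L)\le\eta$. Also $\mathrm{pr}(\Lambda<\lambda_{\max})\to1$. We work on the event that the path is saturated, (A7) holds and $2L<\Lambda<\lambda_{\max}$.

For $\lambda\le\Lambda$, (D3) gives $\hat\beta_\lambda=\hat\beta_F$. Now let $\lambda>\Lambda$, and suppose that $b\ne0$. The second identity in (A2) gives
$$b'Gb\le L^2,\qquad (b^F-b)'G(b^F-b)=(\mathrm{SSE}_\lambda-\mathrm{SSE}_F)/n\le L^2.$$
By the Cauchy–Schwarz inequality and (A7), $|b_j-b_k|\le2L$ and $|(c-Gb)_j|\le L$. Each nonzero $b_j$ thus has $p_\lambda'(|b_j|)\le L<\lambda$, so $|b_j|>\lambda>2L$. Consequently all the $b_j$ are nonzero and have the same sign.

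Put $g_j=p_\lambda'(|b_j|)$. By (A2), $b^F=b+\mathrm{sign}(b_1)G^{-1}g$. Hence, for every $j$,
$$|b^F_j|\ge|b_j|+(a-1)g_j=|b_j|+(a\lambda-|b_j|)_+\ge a\lambda.$$
This contradicts $\lambda>\Lambda$, so $\hat\beta_\lambda=\hat\beta_T$. The path consists of $\hat\beta_F$ and $\hat\beta_T$ alone, and (A6) completes the proof. □

*Proof of Theorem 4.* Put $r=d+m$ and $U=(X,W_1,\ldots,W_m)$. Then $X^*\beta=U\theta$, where
$$\beta_r=m^2\theta_r,\qquad \beta_j=\theta_j+m^2\theta_r\quad(j<r).\tag{A8}$$
The true value $\theta^0$ is $\beta^0$ padded with zeros. The Frobenius distance from $U'U/n$ to $\mathrm{diag}(\Sigma,I_m)$ is $o_p(1)+O_p(m/\sqrt n)$. Hence the eigenvalues of $U'U/n$ lie in $[1/C,C]$ for some constant $C$. This and the assertions below hold with probability tending to one, and all fitted quantities refer to $X^*$.

For this design, $s\le Cr$ and $v\le C(1+m^4)/n$. Thus Conditions 1–3 hold, and (ii) follows from Theorem 1. We prove (i) in four steps.

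*Step 1: Large models are rejected.* We have $\mathrm{SSE}_T-\mathrm{SSE}_F=\sigma^2m\{1+o_p(1)\}$. Uniformly over $\lambda$ with $\mathrm{DF}_\lambda\ge3m/4$,
$$n\log\frac{\mathrm{GCV}_\lambda}{\mathrm{GCV}_T}\ge n\log\frac{\mathrm{SSE}_F}{\mathrm{SSE}_T}+2\,\mathrm{DF}_\lambda+2n\log\Big(1-\frac{d_0}{n}\Big)\ge\frac m2-o_p(m)>0.$$

*Step 2: Small tuning parameters give the full model.* Let $\hat\theta$ be the least squares estimator for $U$, so that $\|\hat\theta-\theta^0\|=O_p\{(m/n)^{1/2}\}$. Given $U$, $\hat\theta_r$ is normal with mean zero and variance between $\sigma^2/(Cn)$ and $C\sigma^2/n$. By (A8), the relevant coordinates of $\hat\beta_F$ are consistent, and the irrelevant ones equal $m^2\hat\theta_r+O_p\{(m/n)^{1/2}\}$ uniformly.

Put $\Lambda=\min_j|\hat\beta_{Fj}|/a$. Then $\sqrt n\Lambda/m^2$ is bounded away from zero and infinity in probability. For $\lambda\le\Lambda$, (D3) gives $\mathrm{DF}_\lambda=r\geq m$.

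*Step 3: No intermediate model is competitive.* Let $\Omega_1$ be the set of $\lambda\in\Omega$ with $\lambda>\Lambda$ and $\mathrm{SSE}_\lambda\le n\,\mathrm{GCV}_T$. By Steps 1 and 2, it contains every $\lambda$ with $\mathrm{GCV}_\lambda\le\mathrm{GCV}_T$. Write $\beta=\hat\beta_\lambda$, define $\theta$ by (A8), and put $h=U'(Y-U\theta)/n$. Uniformly on $\Omega_1$ we have $\mathrm{SSE}_\lambda-\mathrm{SSE}_F=O_p(m)$, and therefore
$$\|\theta-\theta^0\|+\|h\|=O_p\{(m/n)^{1/2}\}=o_p(\Lambda).\tag{A9}$$
By (3.2), every coordinate of $(X^*)'(Y-X^*\beta)/n$ is at most $\sqrt r\|h\|=O_p(m/\sqrt n)$ in absolute value. This is at most $\rho_n\Lambda$, where $\rho_n=o_p(1)$ does not depend on $\lambda$. By (D1), each nonzero $\beta_j$ has $p'_\lambda(|\beta_j|)\le\rho_n\Lambda<\lambda$. Hence
$$|\beta_j|>\lambda,\qquad D_j\le\rho_n\qquad(j\in\mathcal S_\lambda).\tag{A10}$$

Suppose that $\beta_r=0$. Then $\beta=\theta$, and (A9) and (A10) show that $\beta$ is saturated and that its irrelevant coordinates vanish. Thus $\beta=\hat\beta_T$ and $\mathcal S_\lambda=\mathcal S_T$.

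Suppose instead that $\beta_r\ne0$. Then $|\beta_r|>\Lambda$, so by (A8) and (A9) every irrelevant coordinate is nonzero. The model therefore includes $W_1,\ldots,W_{m-1}$. By interlacing, its normalised Gram matrix $M$ has at least $m-1$ eigenvalues not less than $1/C$. It follows that
$$\mathrm{DF}_\lambda\ge\mathrm{tr}\{M(M+\rho_nI)^{-1}\}\ge\frac{m-1}{1+C\rho_n}\ge\frac{3m}{4},$$
and Step 1 applies. Thus $\mathrm{GCV}_\lambda\le\mathrm{GCV}_T$ is possible only if $\hat\beta_\lambda=\hat\beta_T$.

*Step 4: The oracle estimator lies on the path.* Take $\lambda_n=\min(\lambda_{\max},n^{-1/4})$, so that $m^{5/2}\lambda_n\to0$ and $m^{5/2}/\sqrt n=o(\lambda_n)$. At $\lambda_n$, (A3) gives $\|\theta-\hat\theta\|=O_p(\sqrt m\lambda_n)$. By (A8),
$$\max_j|\beta_j-\hat\beta_{Fj}|=O_p(m^{5/2}\lambda_n)=o_p(1).$$
Hence $\beta$ is saturated, and (A2) gives $\mathrm{SSE}_{\lambda_n}\le\mathrm{SSE}_T$. Since also $\lambda_n>\Lambda$, we have $\lambda_n\in\Omega_1$.

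Now (A9) yields $|\beta_r|=m^2|\theta_r|=O_p(m^{5/2}/\sqrt n)=o_p(\lambda_n)$, so $\beta_r=0$ by (A10). Step 3 gives $\hat\beta_{\lambda_n}=\hat\beta_T$ and $\mathrm{GCV}_{\lambda_n}=\mathrm{GCV}_T$. Together with the conclusion of Step 3, this proves (i). □

*Proof of Proposition 1.* We have $G_\infty\ge\ell I$, $\ell\le1$ and $G_{\infty,jj}\le1$. Fix $0<\ell'<\ell$, and put $\lambda^2=2\tilde\sigma^2/(n\ell')$. With probability tending to one, $G>\ell'I$, $s\le2$, $\lambda\in\Omega$ and $\hat\beta_\lambda$ is saturated. If $\max_j|c_j|>\lambda$, the assumed inequality for zero coordinates forces $b\ne0$.

Let $\delta_j$ be the $j$th term of (3.1). If $|b_j|>\lambda$, then $\ell'b_j^2\ge\ell'\lambda^2\delta_j$. If $0<|b_j|\le\lambda$, then $\delta_j\le2|b_j|/\lambda$, so $2|b_j|p'_\lambda(|b_j|)\ge\ell'\lambda^2\delta_j$. By (A2), $\mathrm{SSE}_T-\mathrm{SSE}_\lambda>n\ell'\lambda^2\delta=2\tilde\sigma^2\delta$, and Lemmas 1 and 2 show that $\hat{\mathcal S}$ is overfitted.

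Each coordinate of an $N(0,G_\infty)$ vector has conditional variance at least $\ell$ given the preceding ones. A normal distribution of given variance puts most mass on a centred interval when its mean is zero. Therefore
$$\limsup_n\mathrm{pr}(\max_j|c_j|\le\lambda)\le[\mathrm{pr}\{\chi_1^2\le2/(\ell\ell')\}]^q.$$
Let $\ell'$ increase to $\ell$. □

*Proof of Proposition 2.* Lemmas 1 and 2 and (A1) hold for these penalties, with the same proofs. Put
$$B(t)=p(t)-tp'(t)\ge0,\qquad \kappa=\inf_{t>0}\big[\{2B(t)\}^{1/2}+p'(t)/\sqrt s\big].$$
The function $B$ is nondecreasing, $p'$ is nonincreasing, and both are positive just to the left of the first zero of $p'$. Hence $1/\kappa=O_p(1)$.

With $g=p'(t)$ and $B=B(t)$, the arithmetic–geometric mean inequality gives
$$2p(t)\Big(1+\frac{g}{st}\Big)=2B+\frac{2g^2}{s}+2gt+\frac{2Bg}{st}\ge2B+\frac{2g^2}{s}+4g\Big(\frac Bs\Big)^{1/2}\ge\kappa^2.$$
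Thus Lemma 3 holds with $\kappa^2$ in place of $\min(2/s,a+1)$, and Lemma 4 holds at $\lambda=\{2\tilde\sigma^2/(n\kappa^2)\}^{1/2}$.

Choose $j$ with $G_{jj}=s$. The event $|c_j|>\lambda\kappa\sqrt s$ is the event $nc_j^2/s>2\tilde\sigma^2$, whose probability tends to $\alpha_1$. On this event there is a $t$ with $|c_j|-\lambda g>\lambda(2sB)^{1/2}$. Concavity gives $p_\lambda(u)\le\lambda^2B+\lambda gu$ for all $u\geq0$. Taking $b_j=\mathrm{sign}(c_j)(|c_j|-\lambda g)/s$, with the other coordinates zero, we obtain
$$f_\lambda(b)\le\lambda^2B-(|c_j|-\lambda g)^2/(2s)<0.$$
The result follows as in Theorem 1. □

*Proof of Corollary 1.* Since $c=Gb^F$, the limits (4.1) imply $\sqrt nc/\sigma\to_dN(0,G_\infty)$, $\mathrm{SSE}_T-\mathrm{SSE}_F=O_p(1)$ and $\tilde\sigma^2\to_p\sigma^2$. Together with (4.1), these are all the distributional facts used in Lemmas 1 and 4 and Theorems 2 and 3.

In the proof of Theorem 1, choose the case and the index $j$ from $G_\infty$ rather than $G$. In Case 1, $n\lambda_c^2\to_p\sigma^2G_{\infty,jj}$, so $\mathrm{pr}(|c_j|>\lambda_c)\to\mathrm{pr}(\chi_1^2>1)$. In Case 2, $s<2/(a+1)$ with probability tending to one, and the sequential sums of squares converge jointly to independent $\sigma^2\chi_1^2$ variables. The rest of the argument is unchanged. □
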